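# The Secrecy of Horstein's Feedback Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** Horstein's scheme, the binary counterpart of the Schalkwijk–Kailath scheme, is studied on a binary symmetric channel with perfect feedback. An eavesdropper observes the inputs and outputs through an arbitrary finite memoryless channel. The leakage rate is determined exactly, in terms of entropy rates, for every rational and almost every crossover probability. On these channels the scheme is weakly secret against all sufficiently noisy eavesdroppers. For every crossover probability in $(0,1/2)$, however, it misses the secrecy capacity against some eavesdropper. The defect is removed by adding one fixed, public, irrational number to the encoder's state at each step. With independent input flips to adjust its rate, the resulting time-invariant recursion achieves the weak secrecy capacity of every physically degraded binary symmetric wiretap channel with feedback. It uses no key extraction, hashing or common randomness.

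## 1. Introduction

Shannon [1] showed that a message can be hidden perfectly with a long enough key. Wyner [2], and later Csiszár and Körner [3], showed that channel noise can take the place of the key. Feedback combines the two ideas, since the transmitter and receiver can distill a key from the channel outputs. Ahlswede and Cai [4] used this method to find the secrecy capacity of physically degraded wiretap channels with perfect feedback. Their block coding approach is extended in [5], [6] and [7].

Gündüz, Brown and Poor [8] found that none of this machinery is needed on the Gaussian channel. The Schalkwijk–Kailath (SK) scheme [9], designed with no eavesdropper in mind, already achieves the secrecy capacity. A variant does so for colored noise [10]. The proof in [8] rests on the fact that the SK inputs after the first depend only on the noise.

The same paper treats binary symmetric channels (BSCs) by other methods. Yet the BSC has its own classical feedback scheme, due to Horstein [11], and both schemes are instances of posterior matching [12]. It is therefore natural to ask whether Horstein's scheme is also secret by itself. To our knowledge this question has not been studied. The Gaussian argument does not apply, because all of Horstein's inputs depend on the message.

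We first determine the leakage rate of Horstein's scheme, and of the scheme obtained by shifting its state by a constant at each step (Theorem 4.1). The formula holds for every rational and almost every crossover probability. It contains a penalty that arises when different output sequences lead to the same encoder state, and an irrational shift makes this penalty vanish. Shifts that are random and drawn afresh at each step were introduced by Li and El Gamal [13], and used in [14], to simplify the analysis of reliability. Our shift is a single explicit number, such as $\sqrt2-1$.

We then apply the formula to binary symmetric wiretap channels. In the physically degraded case, the shifted scheme with input flips achieves the secrecy capacity (Corollary 5.1). The original scheme does not in general, although for the crossover probabilities above it is secret against weak eavesdroppers (Theorem 5.2). As in [8], secrecy always means a vanishing leakage *rate*.

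The equivocation turns out to be governed by the dimension of the eavesdropper's posterior distribution. We compute this dimension using Hochman's inverse theorem for entropy, following his strategy for self-similar measures [15] (see also [16]). His dimension theorems do not apply directly, since our measure is random and our maps are only piecewise affine.

Logarithms are binary, $h$ is the binary entropy function, and $[x]^+=\max\{x,0\}$. We write $X_i^n=(X_i,\ldots,X_n)$, $X^n=X_1^n$ and $[x]_k=\lfloor 2^kx\rfloor$. A *level-$k$ cell* is a maximal interval on which $[x]_k$ is constant. For a discrete $V$, $P(V|G)$ denotes the conditional probability of the value that $V$ takes.

## 2. System Model and Definitions

Alice sends $X_i\in\{0,1\}$ and Bob receives $Y_i=X_i\oplus N_i$, where the $N_i$ are i.i.d. Bernoulli($p$) and $0<p<1/2$. Put $q=1-p$ and $C=1-h(p)$. Alice learns $Y_i$ before sending $X_{i+1}$. Eve receives the output $Z_i$ of a memoryless channel $P(z|x,y)$ with a finite alphabet, so she may tap the forward link, the feedback link, or both. This is a binary version of the model in [8, Sec. 5].

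**Definition 2.1.** A secrecy rate $R$ is *achievable* if there are length-$n$ feedback codes, with stochastic encoders and a uniform message $W$ of $\lceil nR\rceil$ bits, such that Bob's error probability tends to zero and $\frac1nH(W|Z^n)\to R$. The *secrecy capacity* $C_{sf}$ is the supremum of these rates.

**Definition 2.2.** The *scheme with shift* $v\in[0,1/2)$ starts from a point $\Theta_1$, uniform on $[-1/2,1/2)$. The message is $W=[\Theta_1]_{\lceil nR\rceil}$, and Alice draws the remaining digits at random. She sends $X_i=\mathbf 1\{\Theta_i<0\}$ and updates

$$
\Theta_{i+1}=A_i\Theta_i+v-c_i,\qquad A_i=\begin{cases}2q,&Y_i=X_i,\\ 2p,&Y_i\ne X_i,\end{cases}\tag{1}
$$

where $c_i\in\{-1,0,1\}$ is chosen so that $\Theta_{i+1}\in[-1/2,1/2)$.

On the circle $\mathbb R/\mathbb Z$, (1) reads $\Theta_{i+1}=F_{Y_i}(\Theta_i)$. Here $F_y$ is a homeomorphism whose derivative is the density of $\Theta_1$ given $Y_1=y$. By induction, $\Theta_{i+1}$ is uniform and independent of $Y^i$. Hence the $Y_i$ are i.i.d. uniform, and $(\Theta_i,Y_i,Z_i)$ is a stationary Markov chain.

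For $v=0$, $\Theta_i \bmod 1$ is Bob's posterior distribution function evaluated at the message point $\Theta_1\bmod 1$. The input then tells Bob on which side of his median that point lies. This is Horstein's scheme.

Iterating (1) gives

$$
\Theta_{n+1}=s_n\Theta_1-t_n,\qquad s_n=A_1\cdots A_n,\qquad t_n=s_n\sum_{i=1}^n\frac{c_i-v}{s_i}.\tag{2}
$$

The $A_i$ are i.i.d. with $E\log A_i=C$. Thus $E|\log s_n-nC|=O(\sqrt n)$ and $H(s_n)\le\log(n+1)$.

**Definition 2.3.** The *leakage rate* and the *overlap rate* of the scheme are

$$
\lambda=\lim_{n\to\infty}\frac1nI(\Theta_1;Z^n),\qquad \omega=\lim_{n\to\infty}\frac1nH(Y^n|\Theta_1,\Theta_{n+1},Z^n).
$$

The first limit exists by Theorem 3.3. The second exists by superadditivity, as conditioning on an intermediate state shows.

We write $\mathbf Z=Z_1^\infty$, $\bar H(Z)$ for its entropy rate, and $\mu_i$ for the conditional law of $\Theta_i$ given $Z_i^\infty$. Unless stated otherwise, single-letter quantities refer to a uniform input.

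## 3. Reliability and Equivocation

The results of this section hold for all $p$ and $v$.

Given $Y^n$, cut the circle at the initial points whose orbit meets $\{0,1/2\}$ at one of the times $1,\ldots,n+1$. Let $I_n$ be the half-open piece containing $\Theta_1$, and put $Q_n=(Y^n,I_n)$. Then $Q_n$ determines $X^n$, $s_n$, $t_n$ and the interval $J_n=s_nI_n-t_n$, which contains $\Theta_{n+1}$. In particular, $|I_n|\le1/s_n$.

**Lemma 3.1.** *Given $Q_n$, the state $\Theta_{n+1}$ is uniform on $J_n$. Given $(Q_n,\mathbf Z)$, it has law $\mu_{n+1}(\cdot\,|J_n)$. Uniformly in $n$,*

$$
\Pr\{\operatorname{dist}(\Theta_{n+1},\partial J_n)\le\rho\}=O(\sqrt\rho),\tag{3}
$$

$$
E\log\frac1{\mu_{n+1}(J_n)}=I(Q_n;\Theta_{n+1}|Z_{n+1}^\infty)\le I(Q_n;\Theta_{n+1})=E\log\frac1{|J_n|}=O(1).\tag{4}
$$

**Proof:** The state $\Theta_{n+1}$ is uniform given $Y^n$, and $Q_n$ adds only the fact that it lies in $J_n$. The sequence $Z^n$ is generated from $Q_n$, and $Z_{n+1}^\infty$ from $\Theta_{n+1}$, with independent randomness. This gives both conditional laws, and all of (4) except the bound $O(1)$.

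On the event in (3), some $\Theta_i$ with $i\le n+1$ is within $\rho/(A_i\cdots A_n)$ of $\frac12\mathbb Z$. This $\Theta_i$ is uniform and independent of $A_i^n$. Since $\kappa=EA_1^{-1/2}=(\sqrt p+\sqrt q)/\sqrt2<1$, the probability is at most

$$
\sum_{i=1}^{n+1}E\min\Big\{1,\frac{4\rho}{A_i\cdots A_n}\Big\}\le2\sqrt\rho\sum_{j\ge0}\kappa^j.
$$

Hence also $\Pr\{|J_n|\le\rho\}=O(\sqrt\rho)$, which completes (4). ∎

**Lemma 3.2.** *$\Theta_1$ is almost surely a function of $Y_1^\infty$, and the process $(\Theta_i,Y_i,Z_i)$ is ergodic.*

**Proof:** For an arc $G$, let $\Delta(G)$ be the largest change in its length under a composition of at most three of the maps $F_0,F_1$. We claim that $\Delta(G)>0$ whenever $D=|G|\in(0,1)$.

Suppose $\Delta(G)=0$. An arc of length $D$ keeps its length under $F_0$ only if it meets the two half circles equally, that is, only if its center is $0$ or $1/2$. So $G$ and its images under at most two maps all have such centers. The two images of an arc centered at $0$ have centers $v\pm(q-p)D/2$. Those of an arc centered at $1/2$ have centers $\frac12+v\pm(q-p)(1-D)/2$.

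In either case the two centers differ. Hence one of $F_0G,F_1G$ is centered at $0$ and the other at $1/2$. Taking images once more gives $(q-p)D=(q-p)(1-D)=1/2$. Thus $q-p=1$, a contradiction.

Now let $G_n=F_{Y_n}\cdots F_{Y_1}G$. Then $|G_n|=\Pr\{\Theta_1\in G|Y^n\}$ is a bounded martingale, so

$$
E\Delta(G_n)\le8\sum_{j=1}^3E\big||G_{n+j}|-|G_n|\big|\to0.
$$

By continuity of $\Delta$ and compactness, $\lim|G_n|\in\{0,1\}$ almost surely. This holds for every arc $G$, which proves the first assertion. By stationarity, $\Theta_i$ is a fixed function of $Y_i^\infty$. The process is therefore a factor of an i.i.d. process, and is ergodic. ∎

**Theorem 3.3.** *The leakage rate exists and equals*

$$
\lambda=\bar H(Z)-H(Y,Z|X)+r,\tag{5}
$$

*where*

$$
r=H(Y_1|\Theta_1,\mathbf Z)=\omega+\lim_{n\to\infty}\frac1nH(\Theta_{n+1}|\Theta_1,\mathbf Z).\tag{6}
$$

*With $\alpha=1-\lambda/C$,*

$$
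-\frac1k\log P([\Theta_1]_k|\mathbf Z)\to\alpha\quad\text{in }L^1.\tag{7}
$$

*At every rate $0<R<C$, Bob's error probability tends to zero and $\frac1nH(W|Z^n)\to\alpha R$. Thus the scheme is secret if and only if $\lambda=0$.*

**Proof:** By the Markov property,

$$
\frac{P(Z^n|\Theta_1)}{P(Z^n)}=\frac1{P(Z^n)}\prod_{i=1}^n\frac{P(Y_i,Z_i|X_i)}{P(Y_i|\Theta_i,Z_i^n)}.
$$

Martingale convergence gives $\log P(Y_1|\Theta_1,Z^m)\to\log P(Y_1|\Theta_1,\mathbf Z)$ in $L^1$. By the ergodic and Shannon–McMillan theorems, the information density of $\Theta_1$ and $Z^n$, divided by $n$, therefore converges in $L^1$ to the right side of (5). Equation (6) follows from

$$
nr=H(Y^n|\Theta_1,\mathbf Z)=H(\Theta_{n+1}|\Theta_1,\mathbf Z)+H(Y^n|\Theta_1,\Theta_{n+1},Z^n).
$$

Next let $V=[\Theta_1]_k$ and $m=\lceil k/C\rceil$. Since $|I_m|\le1/s_m$, we have $H(V|Q_m)\le E\log(2^k/s_m+2)=o(k)$. By (4), $I(\Theta_1;Q_m)=E\log(s_m/|J_m|)=k+O(1)$. Hence

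$$
\begin{aligned}
I(\Theta_1;Z^m|V)&\le I(\Theta_1;Q_m|V)=I(\Theta_1;Q_m)-k+H(V|Q_m)=o(k),\\
I(V;Z_{m+1}^\infty|Z^m)&\le H(V|Q_m)+I(Q_m;\Theta_{m+1})=o(k).
\end{aligned}
$$

The negative part of an information density has mean at most one, so the two corresponding densities are $o(k)$ in $L^1$. By the chain rule, the densities of $(V;Z^m)$ and of $(V;\mathbf Z)$ are both $k\lambda/C+o(k)$ in $L^1$. This proves (7). It also gives the equivocation, since $m\le n$ for $k=\lceil nR\rceil$ and large $n$.

For reliability, take $R<R'<C$ and $m=\lceil nR'/C\rceil$. By Lemma 3.2 and stationarity, Bob can estimate $\Theta_{m+1}$ from $Y_{m+1}^n$ with an error that tends to zero in probability. By (3), his estimate lies in $J_m$ with probability tending to one. Together with $Y^m$, it then identifies $I_m$. Finally, $2^{nR}|I_m|\to0$ in probability and $\Theta_1$ is uniform. So $I_m$ lies in a single message cell with probability tending to one. ∎

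## 4. The Leakage Rate

**Theorem 4.1.** *For each $v\in[0,1/2)$ there is a set $\mathcal P_v\subset(0,1/2)$ of full Lebesgue measure, containing every rational in $(0,1/2)$, with the following property. For $p\in\mathcal P_v$ and every eavesdropper channel,*

$$
\lambda=\big[\bar H(Z)-H(Y,Z|X)+\omega\big]^+.\tag{8}
$$

*If in addition $v$ is irrational, then $\omega=0$.*

By (5) and (6), it is enough for (8) to show that the limit in (6) vanishes when $\lambda>0$. This takes three lemmas. The first says that Eve's posterior has the same dimension at most scales. Put

$$
H_k=H([\Theta_1]_k|\mathbf Z),\qquad j_{k,m}=-\frac1m\log P\big([\Theta_1]_{k+m}\,\big|\,[\Theta_1]_k,\mathbf Z\big).
$$

By (7), $H_k=\alpha k+o(k)$.

**Lemma 4.2.** *For all $p$ and $v$,* $\displaystyle\lim_{m\to\infty}\limsup_{M\to\infty}\frac1M\sum_{k=1}^ME|j_{k,m}-\alpha|=0$.

**Proof:** By telescoping, the average over $k\le M$ of $Ej_{k,m}=(H_{k+m}-H_k)/m$ tends to $\alpha$. Also $j_{k,m}\ge0$. It therefore suffices to show, for each $\eta>0$, that the average of $\Pr\{j_{k,m}<\alpha-4\eta\}$ vanishes in the stated limit.

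Call a time $n$ *exceptional* if

$$
\mu_{n+1}\{\theta:|\theta-\Theta_{n+1}|\le2^{1-m}\}>2^{-(\alpha-2\eta)m}\mu_{n+1}(J_n).
$$

The set on the left is covered by five consecutive level-$m$ cells. The ratio of their total mass to the mass of the cell of $\Theta_{n+1}$ has mean at most five. By (7) and stationarity, the left side is therefore at most $2^{-(\alpha-\eta)m}$ with probability tending to one as $m\to\infty$. By (4), $\mu_{n+1}(J_n)\ge2^{-\eta m}$ with probability $1-O(1/(\eta m))$. Hence $\epsilon_m=\sup_n\Pr\{n\text{ is exceptional}\}\to0$.

Let $\tau_k$ be the first $n$ with $s_n\ge2^k$. Since $A_i<2$, we have $2^k\le s_{\tau_k}<2^{k+1}$, so the $\tau_k$ are distinct. Also $\tau_M/M\to1/C$ almost surely. Counting the exceptional times up to $2M/C$ gives

$$
\limsup_{M\to\infty}\frac1M\sum_{k\le M}\Pr\{\tau_k\text{ is exceptional}\}\le2\epsilon_m/C.
$$

Fix $k$ and put $\tau=\tau_k$ and $G=(\tau,Q_\tau,\mathbf Z)$. The event $\{\tau=n\}$ is determined by $Q_n$, so the conditional law in Lemma 3.1 applies at time $\tau$. Consider the inequalities

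$$
\begin{aligned}
P([\Theta_1]_{k+m}|G)&\le2^{-(\alpha-2\eta)m},\\
P([\Theta_1]_k|G)&\ge2^{-\eta m},\\
P([\Theta_1]_{k+m}|[\Theta_1]_k,\mathbf Z)&\le2^{\eta m}P([\Theta_1]_{k+m}|[\Theta_1]_k,G).
\end{aligned}
$$

The first holds unless $\tau$ is exceptional, because $s_\tau2^{-k-m}<2^{1-m}$. The second fails with probability at most $2\cdot2^{-\eta m}$, because $I_\tau$ meets at most two level-$k$ cells. The third fails with probability at most $2^{-\eta m}$, because the ratio of the two conditional probabilities has mean at most one. Together they give $j_{k,m}\ge\alpha-4\eta$. ∎

We use the following form of [15, Theorem 2.7], obtained by averaging its conclusion over the cells of each level.

**Hochman's inverse theorem.** *For every $\epsilon>0$ and integer $m\ge1$ there is $\sigma>0$ such that the following holds for all large $M$. Let $U,T$ be independent, with values in $[0,1]$, and suppose $H([U+T]_M)<H([U]_M)+\sigma M$. Then, for all but at most $\epsilon M$ of the levels $k\in\{1,\ldots,M\}$,*

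$$
H([U]_{k+m}|[U]_k)>(1-\epsilon)m\quad\text{or}\quad H([T]_{k+m}|[T]_k)<\epsilon m.
$$

Translation by $1/2$ preserves the cells of every level $k\ge1$, so $U$ may instead take values in $[-1/2,1/2)$.

**Lemma 4.3.** *For all $p$ and $v$, if $\lambda>0$, then $H([\Theta_{n+1}]_{Kn}|\Theta_1,\mathbf Z)=o(n)$ for every integer $K\ge1$.*

**Proof:** Put $M=Kn$, $k_0=\lceil\log n\rceil$, $U=\Theta_{n+1}$ and $T=t_n-\lfloor t_n\rfloor$. Let $\mathcal E$ be the event that the level-$k_0$ cell of $U$ lies in $J_n$. By (3), $\Pr(\mathcal E)\to1$. Define

$$
\Gamma=\big(\mathbf Z,[U]_{k_0},\mathbf 1_{\mathcal E},s_n,\lfloor t_n\rfloor\big),
$$

and write $H_\gamma$ for entropy given $\Gamma=\gamma$.

The triple $(Q_n,[U]_{k_0},\mathbf Z)$ determines $\Gamma$ and $T$. On $\mathcal E$, Lemma 3.1 shows that the law of $U$ given this triple is $\mu_{n+1}$ conditioned on the level-$k_0$ cell. This law depends only on $\Gamma$. Hence, on $\mathcal E$, the variables $U$ and $T$ are independent given $\Gamma$.

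*Adding $T$ creates little entropy.* By (4) and stationarity,

$$
H([U]_M|\Gamma)\ge H([U]_M|Q_n,\mathbf Z)-k_0\ge H_M-k_0-O(1)=\alpha M+o(n).
$$

On the other hand, $U+T=s_n\Theta_1-\lfloor t_n\rfloor$, and $\lfloor t_n\rfloor$ differs from $[s_n\Theta_1]_0$ by at most one. Let $k_1=\lceil nC\rceil$. Given $s_n$, the variables $[s_n\Theta_1]_j$ and $[\Theta_1]_{k_1+j}$ determine each other up to $|\log s_n-k_1|+2$ bits. Therefore

$$
\begin{aligned}
H([U+T]_M|\Gamma)&\le H\big([s_n\Theta_1]_M\,\big|\,[s_n\Theta_1]_0,s_n,\mathbf Z\big)+2\\
&=H_{k_1+M}-H_{k_1}+o(n)=\alpha M+o(n).
\end{aligned}
$$

The difference $H_\gamma([U+T]_M)-H_\gamma([U]_M)$ is at least $-1$ on $\mathcal E$, by independence, and at least $-M$ always. Its mean is at most $o(n)$. So it is $o(n)$ in probability.

*Consequently $T$ has little entropy.* Since $\lambda>0$, we have $\alpha<1$. Fix $m$ and $\epsilon<(1-\alpha)/2$. With probability tending to one, $\mathcal E$ holds and the inverse theorem applies given $\Gamma=\gamma$. Summing $H_\gamma([T]_{k+m}|[T]_k)$ over $k\le M$ and telescoping then gives

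$$
H_\gamma([T]_M)\le m+2\epsilon M+\#\{k\le M:H_\gamma([U]_{k+m}|[U]_k)>(1-\epsilon)m\}.
$$

For $k\ge k_0$, on $\mathcal E$, the conditional entropy in braces equals $mE[j'_{k,m}|\Gamma=\gamma]$. Here $j'_{k,m}$ is the copy of $j_{k,m}$ formed from $(\Theta_{n+1},Z_{n+1}^\infty)$. Such a level is thus counted with probability at most $2E|j_{k,m}-\alpha|/(1-\alpha)$.

Take expectations, using $H_\gamma([T]_M)\le M$ for the remaining $\gamma$. Let $n\to\infty$, then $m\to\infty$, then $\epsilon\to0$. Lemma 4.2 yields $H([T]_M|\Gamma)=o(n)$.

Finally, $H(\Gamma|\Theta_1,\mathbf Z)=O(\log n)$, and $(\Theta_1,\Gamma,[T]_M)$ leaves at most two values for $[U]_M$. ∎

It remains to show that $Kn$ digits essentially identify the state. This is where the restriction on $p$ enters.

**Lemma 4.4.** *Fix $v\in[0,1/2)$. For every rational $p$ and almost every $p$, the following holds. For each $\eta>0$ there is $K$ such that, for infinitely many $n$,*

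$$
H(\Theta_{n+1}|\Theta_1,s_n,[\Theta_{n+1}]_{Kn})\le\eta n.\tag{9}
$$

*For the same $p$, if $v$ is irrational, then $H(Y^n|\Theta_1,\Theta_{n+1})=o(n)$.*

**Proof for rational $p$:** Write $2p=a/b$ in lowest terms, so $b\ge2$. By (2), two values of $t_n$ differ by $b^{-n}(m_1-m_2v)$, with integers $m_1,m_2$ and $|m_2|<(2b)^n$. If $v$ is rational, every nonzero difference is at least $2^{-Kn}$ for a suitable $K$.

If $v$ is irrational, let $D$ be the denominator of a continued fraction convergent of $v$. Choose $n$ with $(2b)^n\le D<(2b)^{n+1}$. Every nonzero $|m_1-m_2v|$ with $|m_2|<D$ is at least $1/(2D)$, so the same separation holds for infinitely many $n$. (Compare the argument of Solomyak and Shmerkin in [15, Theorem 1.6].) For these $n$ the entropy in (9) is zero.

For the last assertion, note that $1,v,\Theta_1$ are almost surely linearly independent over $\mathbb Q$. So $(\Theta_1,\Theta_{n+1})$ determines $s_n$ and $\sum_i1/s_i$. It therefore determines the map

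$$
g_{A_1}\circ\cdots\circ g_{A_n}(x)=\sum_{i=1}^n\frac1{s_i}+\frac x{s_n},\qquad\text{where } g_A(x)=\frac{1+x}A.
$$

Take a prime $\ell$ dividing $b$. In the $\ell$-adic metric, $g_{2p}$ and $g_{2q}$ contract by the factor $|b|_\ell<1$. Their fixed points $\mp1/(q-p)$ are distinct. By the ultrametric inequality, they send the smallest closed ball containing both fixed points into two disjoint sub-balls. The composition thus determines $A_1$, and inductively all of $A^n$. Together with $\Theta_1$, this gives $Y^n$.

**Proof for almost every $p$:** A *path* is any sequence $(N_i,c_i)_{i\le n}$ in $\{0,1\}\times\{-1,0,1\}$. Let $e_i=N_1+\cdots+N_i$. Call time $i$ *active* if $c_i\ne v$, and let $i^-$ be the last active time before $i$, or $0$ if there is none. For $v>0$ all times are active. For $v=0$ the scheme has $c_i=X_{i+1}-X_i$, so the active times are the changes of input.

The *record* $B^n$ of a path has $B_i=(c_i,e_i-e_{i^-})$ at active times and $B_i=*$ otherwise. It determines the rational function

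$$
f(u)=\sum_{i=1}^n\frac{c_i-v}{s_i(u)},\qquad s_i(u)=u^{e_i}(2-u)^{i-e_i},
$$

and $t_n=s_nf(2p)$. We show that, for suitable $K$ and all large $n$,

$$
H(B^n|\Theta_1,s_n,[\Theta_{n+1}]_{Kn})\le\eta n.\tag{10}
$$

This implies (9). It also implies the last assertion, since $(\Theta_1,B^n)$ determines $Y^n$ when $v>0$.

*Good times.* It suffices to work near a fixed $p_0\in(0,1/2)$. The function $p_0\log|u|+(1-p_0)\log|2-u|$ is positive on the circle $|u|=4$ and on the vertical segment joining $2p_0$ to that circle. Choose a bounded connected neighborhood $\Omega\subset\mathbb C$ of their union on which this function is bounded below by a positive constant.

For a small $\epsilon>0$ and an integer $L$, call $i$ *good* for a path if

$$
i-i^-\le L\quad\text{and}\quad|e_{i+k}-e_i-p_0k|\le L+\epsilon k\quad(0\le k\le n-i).
$$

If $\epsilon$ is small enough, depending only on $p_0$ and $\Omega$, then at a good time $|s_{i^-}(u)/s_{i+k}(u)|$ decays geometrically in $k$, uniformly on $\Omega$. Let $\Lambda\subset\Omega$ be a compact real interval centered at $2p_0$, of positive length at most $\epsilon$.

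*Separation.* Consider two paths whose records first differ at a time $i$ that is good for both. If $v=0$ and $i$ is active in both, require also that $c_i=c_i'$. This is automatic for paths of the scheme that start from the same $\Theta_1$. The functions $\phi=s_{i^-}(f-f')$ arising from such pairs are bounded on $\Omega$ by a constant independent of $n$.

They are also bounded away from the zero function. Put $l=i-i^-$ and use the expansion

$$
u^{-j}(2-u)^{-(l-j)}=(-1)^{l-j}u^{-l}\big(1+2(l-j)u^{-1}+\cdots\big)
$$

at infinity, with $j,j'$ the error counts in the two records at time $i$.

- If $v>0$, then $l=1$. The coefficient of $u^{-1}$ in $\phi$ is $\pm(c_i-c_i')$ when $j=j'$, and $\pm(c_i+c_i'-2v)$ otherwise. Its modulus is at least $\min\{2v,1-2v\}$.
- If $v=0$, and either $i$ is active in just one path or $j-j'$ is odd, the coefficient of $u^{-l}$ has modulus at least one.
- If $v=0$ and $j-j'$ is even and nonzero, the coefficient of $u^{-l-1}$ is $\pm2(j-j')$ plus at most two terms $\pm1$. Its modulus is at least two.

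Since $l\le L$, Cauchy's estimate bounds $\max_{|u|=4}|\phi|$ from below by a positive constant. By the theorems of Montel and Hurwitz, each $\phi$ is then, on $\Lambda$, a monic polynomial of bounded degree times a function bounded away from zero, uniformly in $\phi$. Hence $\{u\in\Lambda:|\phi(u)|<\rho\}$ has measure $O(\rho^\beta)$ for some $\beta>0$.

There are at most $36^n$ pairs of paths. By the Borel–Cantelli lemma, there is $K'$ such that, for almost every $2p\in\Lambda$ and all large $n$, every such pair has $|\phi(2p)|\ge2^{-K'n}$. Fix a $p$ for which this holds for every $L$. If two such paths of the scheme share $\Theta_1$ and $s_n$, their final states differ by at least $(2p)^n2^{-K'n}>2^{-Kn}$, for a suitable $K=K(L)$.

*Counting.* As $L\to\infty$, the probability that $i$ is not good tends to zero uniformly in $i$ and $n$. For the second condition this is the strong law of large numbers. The first can fail only if $v=0$, and then with probability at most $\Pr\{s_L|\Theta_1|\le1/2\}$. Given $\zeta>0$, we can thus choose $L$ so that, with probability at least $1-\zeta$, all but at most $\zeta n$ times are good.

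Fix $(\Theta_1,s_n,[\Theta_{n+1}]_{Kn})$. Among the consistent paths with at most $\zeta n$ times that are not good, keep one for each record, and arrange the records in a prefix tree. By separation, a node of depth $i-1$ has at most one child containing a path for which $i$ is good. Make that child the default, or choose any child if there is none.

Each record leaves the default at most $\zeta n$ times, and is specified by these times and its symbols there. Its error counts sum to at most $n$. So the number of records is at most

$$
\mathcal N=\sum_{m\le\zeta n}\binom nm4^m\binom{n+m}m.
$$

The entropy in (10) is at most $1+\zeta n+\log\mathcal N$, which is below $\eta n$ for small $\zeta$ and large $n$. ∎

**Proof of Theorem 4.1:** Let $\mathcal P_v$ consist of the rationals and of the transcendental numbers for which Lemma 4.4 holds. By (5) and (6), $\lambda$ is at least the right side of (8), so equality holds if $\lambda=0$. If $\lambda>0$, Lemmas 4.3 and 4.4 give, for every $\eta>0$ and infinitely many $n$,

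$$
H(\Theta_{n+1}|\Theta_1,\mathbf Z)\le o(n)+\log(n+1)+\eta n.
$$

Thus $r=\omega$, and (8) follows. The last assertion of Lemma 4.4 gives $\omega=0$ for irrational $v$. ∎

## 5. Secrecy Rates for Binary Symmetric Wiretap Channels

In the *physically degraded* binary symmetric wiretap channel, $Z_i=Y_i\oplus S_i$. The $S_i$ are i.i.d. Bernoulli($\delta$), independent of everything else, and $0<\delta\le1/2$. For physically degraded channels, Ahlswede and Cai [4] proved that $C_{sf}=\max_{P(x)}\min\{I(X;Y),H(Y|Z)\}$. Here this is

$$
C_{sf}=\min\{1-h(p),\,h(\delta)\}.
$$

Alice can run the scheme for any crossover probability $p'\in[p,1/2)$, by flipping each input independently with probability $(p'-p)/(1-2p)$.

**Corollary 5.1.** *Fix any irrational $v\in(0,1/2)$. On the physically degraded channel, for every $p$ and $\delta$, the scheme with shift $v$ and input flips achieves every secrecy rate below $C_{sf}$. If $p\in\mathcal P_v$ and $h(\delta)\ge1-h(p)$, no flips are needed.*

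**Proof:** Given $0<R<C_{sf}$, choose a rational $p'\in(p,1/2)$ with $R<1-h(p')<C_{sf}$. The $Z_i$ are i.i.d. uniform, so Theorem 4.1 gives $\lambda=[1-h(p')-h(\delta)]^+=0$. Now apply Theorem 3.3. For the last assertion take $p'=p$. ∎

The shifted scheme is also useful when the noises are independent, as in the forward channel of [8, Sec. 4]. Let $Z_i=X_i\oplus S_i$, with $p$ rational and $v$ irrational. For $v\le\min\{p,\frac12-p\}$, (1) gives $\Pr\{X_2\ne X_1\}=\frac12-p+v$. Use $\bar H(Z)\le H(Z_2|Z_1)$ in (8) and take $v$ small. The scheme is then secret at all rates below $C$ whenever

$$
h(p)+h(\delta)>h\big(\tfrac12-p(1-2\delta)^2\big).
$$

For $p=0.1$ and $\delta=0.119$ the two sides are about $0.995$ and $0.990$. The key-based lower bound of [4] is below $C$ here, since for $\delta\ge p$ it reaches $C$ only if $h(p)+h(\delta)\ge1$. Improvements of that bound by block coding are studied in [7].

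We finally return to Horstein's original scheme.

**Theorem 5.2.** *Let $v=0$.*

*(a) If $p\in\mathcal P_0$, the scheme is secret at all rates below $C$ against every eavesdropper with*

$$
I(X,Y;Z)\le\frac{1-2p}{2-2p}\,h(p).
$$

*(b) For every $p$, on the physically degraded channel,*

$$
\lambda\ge1-h(p)-h(\delta)+p\,g(\delta),\qquad g(\delta)=2h(\delta)-h(2\delta(1-\delta))>0.
$$

*With or without input flips, the scheme achieves no positive secrecy rate above $h(\delta)-p\,g(\delta)$. In particular, it misses $C_{sf}$ whenever $h(\delta)<1-h(p)+p\,g(\delta)$.*

**Proof:** (a) Almost surely $\Theta_1\notin\mathbb Q(p)$, so $(\Theta_1,\Theta_{n+1})$ determines $t_n/s_n=\sum_ic_i/s_i$. This number reveals whether $c_1=0$. For rational $p$, its $\ell$-adic absolute value equals $|b|_\ell$ exactly when $c_1\ne0$. For transcendental $p$, it determines the function $f$, whose coefficient of $u^{-1}$ at infinity is $\pm c_1$.

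Thus $(\Theta_1,\Theta_{n+1})$ determines $X_2$. By the Markov property and stationarity,

$$
H(\Theta_{n+1}|\Theta_1)-H(\Theta_n|\Theta_1)=I(\Theta_2;\Theta_{n+1}|\Theta_1)\ge H(X_2|\Theta_1).
$$

Almost surely, the input changes exactly when $|\Theta_1|>1/(4q)$ and $N_1=0$. So $H(X_2|\Theta_1)=(1-\frac1{2q})h(p)$. It follows that

$$
H(Y,Z|X)-\omega=\lim_{n\to\infty}\frac1nH(\Theta_{n+1},Z^n|\Theta_1)\ge\Big(1-\frac1{2q}\Big)h(p)+H(Z|X,Y).
$$

Since $\bar H(Z)\le H(Z)$, (8) gives $\lambda=0$.

(b) Let $\mathcal F$ be the event that $|\Theta_1|<1/(4q)$ and $N_1\ne N_2$. It has probability $p$. On $\mathcal F$ we have $\Theta_3=4pq\,\Theta_1$, and given $\Theta_1$ the pair $Y^2$ is equally likely to be $01$ or $10$. Conditioning on $\Theta_3$ and $\mathbf 1_{\mathcal F}$ in (6) gives

$$
r\ge p\,H(Y_1|Y_1\oplus S_1,Y_1\oplus S_2)=p\,g(\delta).
$$

The bound on $\lambda$ follows from (5). With flips, reliability and secrecy at a positive rate $R$ therefore require $R\le1-h(p')\le h(\delta)-p'g(\delta)$, where $p'\ge p$. ∎

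For example, take the physically degraded channel with $p=0.1$. Horstein's scheme is secret for $\delta\ge0.24$. At $\delta=0.13$ the secrecy capacity still equals $C$, but Horstein's scheme has $\lambda>0.007$, while every irrational shift gives $\lambda=0$.

The proof also identifies the cause of this loss. For $v=0$ and almost every $p$, (2) and (10) show that $\omega=\lim\frac1nH(Y^n|\Theta_1,B^n,Z^n)$. Horstein's encoder retains the number of errors in each run of equal inputs but forgets their order, so Eve's uncertainty about that order does not protect the message.

We have not proved (8) for $p\notin\mathcal P_v$. It also remains open whether the shifted scheme can keep its total leakage bounded, as the SK scheme does.
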